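\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\CR}{\operatorname{CR}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pa}{\Pi^{(1)}}
\newcommand{\Pb}{\Pi^{(2)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Changes of Policy Class Are Harmless\\ in the Sequential Task Setting?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from an online contextual bandit task are often used to choose a fixed policy for a second task, after a domain expert has revised the class of allowed policies. Xu, Zhang and Murphy showed by example that such a revision can raise the total regret of two tasks of length $T$ from $T^{1/2}$ to $T^{2/3}$. We ask which revisions are \textbf{harmless}, meaning that the rate stays at $T^{1/2}$.

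For finitely many contexts and actions, we determine the minimax rate in $T$ for every pair of policy classes, with no logarithmic loss, and give a necessary and sufficient condition for harmlessness. Deterministic classes are rigid: every change forces at least $T^{2/3}$, unless it only freezes an independent block of contexts. Adding or deleting one policy is enough. Randomized classes realize every exponent in $[1/2,2/3]$, and many common constraints on them are harmless. One index policy attains the stationary rates, up to a logarithm, simultaneously for all probability floors, importance-weight variance bounds and trust regions $D_{\mathrm{KL}}(\pi_0\|\pi)\le\rho$, even when these are chosen after seeing the data.
\end{abstract}

\section{Introduction}

An online learning algorithm is usually judged by its cumulative regret (CR). Its data, however, are often used again to choose a policy for a later deployment whose rules have been revised. \citet{xu2024} model this by two tasks in one contextual bandit.
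\begin{enumerate}
\item Task one: For $T$ steps the agent plays policies from a class $\Pa$, and pays its cumulative regret against the best of them.
\item Task two: The agent commits to one policy from a class $\Pb$ for $T'$ steps. At each step it pays its simple regret (SR) against the best policy in $\Pb$.
\end{enumerate}
Take $T'=T$. If the tasks coincide, the two objectives are in some tension \citep{bubeck2011,krishnamurthy2023}, but both worst-case rates can be attained together, and the total regret has order $\sqrt T$. \citet{xu2024} show that if $\Pa$ ignores the context and $\Pb$ contains all policies, then
\begin{equation}\label{eq:known}
\inf_{\text{Algorithm}}\ \sup_{\text{Instance}}\ \E[\CR+T\cdot\SR]=\Omega(T^{2/3}).
\end{equation}
They obtain the same bound for one change of reward, and they recommend extra uniform exploration when the task may change.

\paragraph{Which changes matter?} The bound \eqref{eq:known} concerns one pair of classes, and an expert can make many other revisions. She may withdraw a feature or a treatment, require every action to keep some probability, or ask that the new policy stay close to current practice. Extra exploration is paid for by the participants in task one, so it is useful to know which revisions call for it. We therefore ask: \emph{for which pairs $(\Pa,\Pb)$ is the total regret still $O(\sqrt T)$, and what is it for the other pairs?}

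We know of no earlier work on this question. The closest is by \citet{jiang2026}, who find the minimax rate under a reward shift in multi-armed bandits up to logarithms, including its dependence on the number of arms, and who also treat structured shifts and concave commitment rewards. A second line of work trades regret against estimation error \citep{simchi2023}. In it, \citet{ma2026} give a general geometric lower bound for linear functionals and match it in several models, and \citet{wang2026} treat an online objective with a KL penalty. These papers do not classify changes of policy class. Our classification is in the spirit of the one for partial monitoring \citep{bartok2014}. Curvature and regularization are known to speed up learning within a single task \citep{huang2017,zhao2026}. Here they must be weighed against the regret cost of the data.

\paragraph{Main contribution.} We answer the question for arbitrary compact policy classes over finite sets of contexts and actions.
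\begin{enumerate}
\item Theorem~\ref{thm:rate} gives the minimax total regret in terms of how the two optimal policies respond when a single mean reward is raised. Theorem~\ref{thm:criterion} turns this into an exact condition for harmlessness.
\item For deterministic classes the rate is $\sqrt T$, $T^{2/3}$ or $T$, and it is $\sqrt T$ only if the change freezes an independent block of contexts (Theorem~\ref{thm:rigid}). So the lower bound \eqref{eq:known} extends to every other deterministic change.
\item For randomized classes, $\ell_p$ trust regions realize every exponent in $[1/2,2/3]$ (Proposition~\ref{prop:lp}). A large family of constraints costs at most a logarithmic factor, even in the dependence on the numbers of contexts and actions (Theorem~\ref{thm:kl}).
\end{enumerate}
In short, \emph{a change of policy class is costly exactly when the new optimal policy is too sensitive to a reward that was expensive to observe in task one.}

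\section{Problem Setup}\label{sec:setup}

\paragraph{Notations.} The context set $\gX$ has $S$ elements and the action set $\gA$ has $K\ge2$. A \emph{cell} is a pair $c=(x,a)$, and $d=SK$ is the number of cells. We write $e_c$ for a coordinate vector of $\sR^d$ and $\one$ for the all-ones vector. The constants in $O$, $\Omega$ and $\Theta$ may depend on everything except the horizons.

\paragraph{Two-task contextual bandit.} Contexts are i.i.d.\ from a known distribution $P_X$ whose smallest mass is $p_{\min}>0$. An instance is a vector $r\in[0,1]^d$, and playing cell $c$ returns an independent $N(r_c,1)$ reward. The two tasks have the same reward, except in Section~\ref{sec:reward}. The gap of $c=(x,a)$ is $\Delta_c(r)=\max_{a'}r_{(x,a')}-r_c$.

Let $\Pi$ be the set of all randomized policies, and let $\Pa,\Pb\subseteq\Pi$ be nonempty and compact. \textbf{We always assume $|\Pb|\ge2$}, since otherwise task two involves no decision. At step $t$ an algorithm, which may be randomized, chooses $\pi_t\in\Pa$ from the past observations. Then a context $X_t$ arrives and $A_t\sim\pi_t(\cdot\mid X_t)$ is played. After step $T$ the algorithm returns $\hat\pi\in\Pb$.

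The occupancy measure of $\pi$ is $\mu_\pi(x,a)=P_X(x)\pi(a\mid x)$. Let $M_i$ be the convex hull of $\{\mu_\pi:\pi\in\Pi^{(i)}\}$. To \emph{play} $\nu\in M_1$ means to draw $\pi_t$ afresh at each step from a mixture with mean occupancy $\nu$. For any $r\in\sR^d$, put
\[
h_i(r)=\max_{\mu\in M_i}\ip r\mu,\qquad G_i(\mu;r)=h_i(r)-\ip r\mu .
\]
We call $\mu\in M_i$ \emph{optimal at $r$} if $G_i(\mu;r)=0$.

\begin{defn}[Harmless change]
Let $\CR=\sum_{t\le T}G_1(\mu_{\pi_t};r)$ and $\SR=G_2(\mu_{\hat\pi};r)$. The minimax total regret is
\[
V(T,T')=\inf_{\text{\rm Algorithm}}\ \sup_{r\in[0,1]^d}\E_r[\CR+T'\cdot\SR],\qquad V(T)=V(T,T).
\]
The change from $\Pa$ to $\Pb$ is \emph{harmless} if $V(T)=O(\sqrt T)$.
\end{defn}

\begin{defn}[Response]
For $r\in\sR^d$ and $s>0$, let
\[
\phi^{(i)}_c(r)=\max\{\mu_c:\mu\in M_i\text{ is optimal at }r\},\qquad
\delta_c(r,s)=\phi^{(2)}_c(r+se_c)-\phi^{(2)}_c(r).
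\]
\end{defn}

Optimal points do not change if we multiply $r$ by a positive number or add a multiple of $\one$. Also, if $\mu\in M_i$ is optimal at $r$ and $\mu'\in M_i$ is optimal at $r+se_c$, with $s>0$, then
\begin{equation}\label{eq:mono}
0\le\ip r{\mu-\mu'}\le s(\mu'_c-\mu_c).
\end{equation}
In particular $\phi^{(i)}_c$ is nondecreasing in $r_c$, and $0\le\delta_c\le1$.

\section{Minimax Rate}\label{sec:rate}

Suppose that task one would rarely use cell $c$ even if its reward were raised by a bonus $b$. Then each further observation of $c$ costs regret at least about $b$, so learning $r_c$ to accuracy $s$ costs $b/s^2$. Not learning it costs about $T's\,\delta_c(r,s)$ in task two. The agent must pay the smaller of these amounts.

\begin{defn}[Price of a change]
A tuple $(r,c,s,b)$ with $r\in[0,1]^d$, $0<s\le1$ and $b>0$ is \emph{admissible} if $Ts^2\phi^{(1)}_c(r+be_c)\le1$. Define
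\[
\Gamma(T,T')=\sup_{(r,c,s,b)\text{ \rm admissible}}\ \min\Big\{\frac b{s^2},\ T's\,\delta_c(r,s)\Big\}.
\]
\end{defn}

Our first theorem says that this one-cell obstruction determines the rate.

\begin{thm}\label{thm:rate}
There is a universal constant $C$ such that, for all $\Pa,\Pb,P_X$ and all $T,T'\ge1$,
\[
\tfrac1{64}\,\Gamma(T,T')\ \le\ V(T,T')\ \le\ Cd^3\big(\Gamma(T,T')+d\sqrt T+\sqrt{T'}\big).
\]
\end{thm}

Call a cell $c$ \emph{undecided} if $\mu_c$ is not constant on $M_2$, and \emph{reachable} if $\mu_c>0$ for some $\mu\in M_1$.

\begin{cor}\label{cor:range}
We always have $V(T)=\Theta(\Gamma(T,T))$ and $V(T)=\Omega(\sqrt T)$. If every undecided cell is reachable, then $V(T)=O(T^{2/3})$. Otherwise $V(T)=\Theta(T)$.
\end{cor}

\begin{thm}\label{thm:criterion}
The change from $\Pa$ to $\Pb$ is harmless if and only if there is a $\kappa<\infty$ such that
\begin{equation}\label{eq:criterion}
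\delta_c(r,s)\le\kappa\Big(\frac sb+\sqrt{\phi^{(1)}_c(r+be_c)}\Big)
\qquad\text{for all cells $c$, all $r\in\sR^d$ and all $s,b>0$.}
\end{equation}
\end{thm}

\paragraph{Discussion.} If task one is unrestricted, $\Pa=\Pi$, then $\phi^{(1)}_c(r+be_c)$ equals $0$ for $b<\Delta_c(r)$ and $P_X(x)$ for $b\ge\Delta_c(r)$. Since $\delta_c\le P_X(x)$, harmlessness is then equivalent to
\[
\sup_{r,c,s}\ \Delta_c(r)\,\frac{\delta_c(r,s)}s<\infty .
\]
That is, the probability with which the new optimal policy uses an action may grow with that action's reward at slope at most $O(1/\text{gap})$. Jumps are allowed only for actions whose gap is zero.

\subsection{Upper bound construction}\label{sec:algorithm}

To match the lower bound, the agent must observe each cell about as often as its regret budget allows. This frequency is
\[
q_c(r,\epsilon)=\max\{\mu_c:\mu\in M_1,\ G_1(\mu;r)\le\epsilon\},
\]
a cellwise analogue of the information capacity of \citet{wang2026}. Choose one maximizer for each cell, measurably in $r$, and let $\nu(r,\epsilon)$ be the average of these $d$ points. By \emph{clipped means} we mean cellwise sample means projected onto $[0,1]$, with value $0$ for unobserved cells.

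The algorithm takes a budget $B\ge2d\sqrt T$. Let $\epsilon_k=2^{-k}$ and $m_k=d^24^k$, let $J\ge0$ be the largest integer with $\sum_{k<J}m_k\le T/2$, and let $\hat r^{\,0}=0$.
\begin{enumerate}
\item For $k=0,\dots,J-1$, play $\nu^k=\nu(\hat r^{\,k},\epsilon_k)$ for $m_k$ steps. Let $\hat r^{\,k+1}$ be the clipped means of these steps.
\item Play $\nu(\hat r^{\,J},B/T)$ for the remaining steps. Let $\hat r$ be the clipped means of these steps.
\item Return a policy in $\Pb$ that is optimal at $\hat r$.
\end{enumerate}
Step 1 estimates the regret of every policy to within a constant factor and a small additive error. This device is due to \citet{agarwal2014}; see also \citet{simchi2022falcon}. We run the recursion in expectation, which avoids logarithms. The main step is Lemma~\ref{lem:offline}, which shows that the resulting coverage suffices for task two whenever $B>\Gamma(T,T')$ and $B\ge\sqrt{T'}$.

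\section{Study on Deterministic Classes}\label{sec:deterministic}

Let both classes consist of deterministic policies, viewed as maps $\gX\to\gA$. One kind of change is clearly harmless. If task one splits into two independent problems on disjoint sets of contexts, the expert may keep one problem as it is and dictate the actions in the other.

\begin{defn}[Freezing]
Let $D$ be the set of contexts at which the policies of $\Pb$ do not all agree. We call $\Pb$ a \emph{freezing} of $\Pa$ if
\[
\Pa=\Pb|_D\times\Pa|_{\gX\setminus D},
\]
where $|_D$ denotes the set of restrictions to $D$. For $D=\gX$ this means $\Pa=\Pb$.
\end{defn}

\begin{thm}\label{thm:rigid}
Let $\Pa$ and $\Pb$ be deterministic. If $\Pb$ is a freezing of $\Pa$, then $V(T)=\Theta(\sqrt T)$. In every other case,
\[
V(T)\ge\tfrac1{128}(p_{\min}T)^{2/3}\qquad\text{for all }T\ge1/p_{\min},
\]
and $V(T)$ is $\Theta(T^{2/3})$ if every undecided cell is reachable and $\Theta(T)$ otherwise.
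\end{thm}

The lower bound does not depend on the two classes, however similar they are. In a freezing, $|\Pb|$ divides $|\Pa|$. Hence no strict enlargement is harmless, and neither is the deletion of a single policy.

The quantity $\Gamma$ depends only on $M_1$ and $M_2$, so the same rates hold for mixtures of deterministic policies. This covers the addition of a context, which is the example behind \eqref{eq:known}. It also covers the removal of a context after a change in user agreements, which \citet{xu2024} give as motivation but do not analyze.

The proof constructs an instance at which task two is tied over a cell that task one strictly avoids. For classes given by finitely many linear constraints, such ties are the only obstruction.

\begin{prop}\label{prop:polytope}
Let $M_1,M_2$ be polytopes and let every undecided cell be reachable. Then $V(T)=\Theta(\sqrt T)$ if $\phi^{(1)}_c(r)>0$ whenever two points of $M_2$ that are optimal at $r$ differ in cell $c$. Otherwise $V(T)=\Theta(T^{2/3})$.
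\end{prop}

\section{Extending to Curved Classes}\label{sec:curved}

Now let task one be unrestricted, and let the expert impose a trust region on task two. The rate depends on the shape of the region.

\begin{prop}\label{prop:lp}
Let $S=1$, $K\ge4$, $\Pa=\Pi$ and $\Pb=\{\pi\in\Pi:\|\pi-\one/K\|_p\le\rho\}$, where $0<\rho\le1/K$. Then $V(T)=\Theta(T^{\theta})$ with
\[
\theta=\begin{cases}
2/3,&p=1\text{ or }p=\infty,\\
1/2,&1<p\le2,\\
(2p-2)/(3p-2),&2<p<\infty.
\end{cases}
\]
\end{prop}

Together with Corollary~\ref{cor:range}, this shows that the possible exponents of $V(T)$ are exactly $[1/2,2/3]\cup\{1\}$. The case $p=1$ is a total variation ball. The case $p=\infty$ bounds the probability ratios to the uniform policy on both sides, and is a hard-constraint version of the clipping in \citet{schulman2017}.

Theorem~\ref{thm:rate} loses powers of $d$, and its budget is tuned to $\Pb$. Both drawbacks disappear for the following family.

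\begin{defn}[Geometrically closed class]
A class is \emph{geometrically closed} if, whenever it contains $\pi$ and $\pi'$, it contains every policy $\pi''$ with $\pi''(a\mid x)\ge\sqrt{\pi(a\mid x)\pi'(a\mid x)}$ for all $x,a$.
\end{defn}

The class $\Pi$ is geometrically closed, and the property is preserved by intersections. For any reference policy $\pi_0$, any nonnegative floors $l(x,a)$ and any weights $w_x\ge0$, it holds for each of the constraints
\[
\pi(a\mid x)\ge l(x,a),\qquad
\sum_xw_x\,D_{\mathrm{KL}}\big(\pi_0(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big)\le\rho,\qquad
\sum_{x,a}w_x\frac{\pi_0(a\mid x)^2}{\pi(a\mid x)}\le\rho .
\]
Indeed, each one bounds a convex, coordinatewise nonincreasing function of $\log\pi$. The second is the trust region of \citet{schulman2015}. The third bounds the second moment of the importance weights needed to evaluate $\pi_0$ from data collected by $\pi$.

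\begin{thm}\label{thm:kl}
Let $\Pa=\Pi$, $\eta=\sqrt{4d\log(2dT)/T}$ and $\beta=\eta T/d$. In each context, play every action once, and afterwards play the action that maximizes $\bar r_c+\beta/n_c$, where $\bar r_c$ and $n_c$ are the current sample mean and count of the cell. Let $\hat r$ be the final clipped means. For every instance, $\E[\CR]\le5\eta T$. Moreover, with probability at least $1-1/T$,
\[
\SR\le16\eta
\]
holds simultaneously for every compact, geometrically closed $\Pb$ and every $\hat\pi\in\Pb$ that is optimal at $\hat r$.
\end{thm}

Up to the logarithm, these are the rates $\sqrt{SKT}$ and $\sqrt{SK/T}$ of the stationary problem. They do not depend on the reference policy or the radius, and the expert may choose the class after inspecting the data. A bonus of order $\sqrt T/n$ was proposed by \citet{simchi2022tail} to control the tails of the regret. It samples actions roughly in inverse proportion to their gaps, as in \citet{abe1999}. Our contribution is to show that this coverage suffices for every geometrically closed class.

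\begin{rmk}\label{rmk:ucb}
A harmless change still requires a suitable algorithm. For the Euclidean ball in Proposition~\ref{prop:lp}, consider any algorithm whose regret is $O(\log T)$, uniformly over instances with all positive gaps at least $1/8$. Standard UCB is one. Its worst-case simple regret is $\Omega(1/\log T)$, whatever offline method is used.
\end{rmk}

\section{Study on Changes in the Reward Mapping}\label{sec:reward}

Curvature of $\Pb$ helps because, where the new optimal policy is very sensitive, the gaps are small and exploration is cheap. An unrelated new reward breaks this link. As in the second example of \citet{xu2024}, let the outcome have two coordinates and let task $i$ be rewarded by coordinate $i$. Specifically, cell $c$ returns a draw from $N((r_c,r'_c),I_2)$, and the supremum in $V$ is over $r,r'\in[0,1]^d$.

\begin{prop}\label{prop:reward}
In this model, let every undecided cell be reachable. Then $V(T)=\Theta(\sqrt T)$ if $\min_{\mu\in M_1}\mu_c>0$ for every undecided cell $c$. Otherwise $V(T)=\Theta(T^{2/3})$.
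\end{prop}

\section{Discussion}

We have determined which changes of policy class preserve the $\sqrt T$ rate. For deterministic classes, the warning of \citet{xu2024} applies to every change except a freezing. For randomized classes, the form of the constraint decides the rate. An expert who wants the new policy to stay near current practice can impose $D_{\mathrm{KL}}(\pi_0\|\pi)\le\rho$ at essentially no statistical cost, whereas a total variation ball or a two-sided ratio bound can raise the total regret to $T^{2/3}$.

\paragraph{Limitations.} The two sides of Theorem~\ref{thm:rate} differ by powers of $d$, which we have not optimized. We assume finitely many contexts and a known context distribution. The lower bounds use Gaussian rewards and allow all mean vectors in $[0,1]^d$, so a structured reward model could make further changes harmless. We do not treat shifts in the outcome distribution, and we report no experiments.

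\newpage
\appendix

\section{Proof of Theorem~\ref{thm:rate}}

\subsection{Lower bound}

Let $n_c$ be the number of plays of cell $c$, so that $\E[n_c]=\sum_t\E[\mu_{\pi_t}(c)]$. We use the Bretagnolle--Huber inequality and the divergence decomposition \citep[Theorem~14.2 and Lemma~15.1]{lattimore2020}, as do \citet{xu2024}. They give the following. If two instances differ only in one mean of cell $c$, by an amount $u$, then the corresponding laws $\sP_-,\sP_+$ of the interaction satisfy, for every event $E$,
\begin{equation}\label{eq:BH}
\sP_-(E)+\sP_+(\bar E)\ge\tfrac12\exp\big(-u^2\,\E_-[n_c]/2\big).
\end{equation}

\begin{lem}\label{lem:lower}
Let $(r,c,s,b)$ be admissible, and put $r^-=(r-se_c+\one)/4$ and $r^+=(r+2se_c+\one)/4$. Both lie in $[0,1]^d$. Every algorithm with $\E_{r^-}[\CR]\le b/(4s^2)$ has $\max_\pm\E_{r^\pm}[\SR]\ge s\,\delta_c(r,s)/64$.
\end{lem}

\begin{proof}
Let $\mu^1\in M_1$ attain $\phi^{(1)}_c(r+be_c)$. For every $\mu\in M_1$,
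\[
4G_1(\mu;r^-)\ge\ip{r+be_c}{\mu^1-\mu}+(b+s)(\mu_c-\mu^1_c)\ge(b+s)(\mu_c-\mu_c^1).
\]
Hence $\mu_c\le\mu^1_c+4G_1(\mu;r^-)/b$. Summing over the steps and using admissibility gives $\E_{r^-}[n_c]\le2/s^2$.

Write $\phi=\phi^{(2)}_c(r)$ and $\delta=\delta_c(r,s)$. Comparing $\mu\in M_2$ with the points that attain $\phi^{(2)}_c(r)$ and $\phi^{(2)}_c(r+se_c)$ gives, in the same way,
\[
4G_2(\mu;r^-)\ge s(\mu_c-\phi),\qquad 4G_2(\mu;r^+)\ge s(\phi+\delta-\mu_c).
\]
Let $E=\{\mu_{\hat\pi}(c)\ge\phi+\delta/2\}$. The simple regret is at least $s\delta/8$ on $E$ under $r^-$, and on $\bar E$ under $r^+$. By \eqref{eq:BH} with $u=3s/4$, the two expected simple regrets sum to at least $(s\delta/16)e^{-9/16}\ge s\delta/32$.
\end{proof}

Taking the supremum over admissible tuples gives $V(T,T')\ge\Gamma(T,T')/64$.

\subsection{Upper bound: task one}

Mixing $\mu\in M_1$ with an optimal point, so as to bring its regret down to $\epsilon$, shows that for every $r$ and $\epsilon>0$,
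\begin{equation}\label{eq:concave}
\mu_c\le q_c(r,\epsilon)\max\{1,\ G_1(\mu;r)/\epsilon\}.
\end{equation}
Consequently $\nu=\nu(r,\epsilon)$ satisfies
\begin{equation}\label{eq:cover}
G_1(\nu;r)\le\epsilon,\qquad \mu_c\le d\,\nu_c\big(1+G_1(\mu;r)/\epsilon\big)\quad\text{for all $\mu\in M_1$ and all $c$}.
\end{equation}

\begin{lem}\label{lem:online}
Let $B\ge2d\sqrt T$, let $r$ be the instance, and put $N_c=Tq_c(r,B/T)$. The algorithm of Section~\ref{sec:algorithm} has $\E[\CR]\le176B$ and $\E[N_c(\hat r_c-r_c)^2]\le182d$ for every $c$.
\end{lem}

\begin{proof}
Suppose a phase plays $\nu$ for $m$ steps, and let $\xi$ be the error of its clipped means. Given the past, the count $n$ of cell $c$ in this phase is binomial with parameters $m$ and $\nu_c$. Given also $n$, the mean of $\xi_c^2$ is at most $\min\{1,1/n\}\le2/(n+1)$. Since $\nu_c\E[1/(n+1)\mid\text{past}]\le1/(m+1)$,
\begin{equation}\label{eq:mse}
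\E[\nu_c\xi_c^2\mid\text{past}]\le2/m .
\end{equation}

Write $G(\mu)=G_1(\mu;r)$, and let $Z_k$ be the smallest nonnegative number such that
\begin{equation}\label{eq:relative}
|G_1(\mu;\hat r^{\,k})-G(\mu)|\le\tfrac12G(\mu)+Z_k\qquad\text{for all }\mu\in M_1 .
\end{equation}
We show by induction that $\E[Z_k]\le43\epsilon_k$. Clearly $Z_0\le1$. Let $\xi=\hat r^{\,k+1}-r$ and $W=\sum_c\nu^k_c\xi_c^2$, so that $\E[W]\le2d/m_k$ by \eqref{eq:mse}. For $\mu\in M_1$, Jensen's inequality and \eqref{eq:cover} give
\[
|\ip\xi\mu|\le\sqrt{\big(\epsilon_k+G_1(\mu;\hat r^{\,k})\big)\frac{dW}{\epsilon_k}}
\le\frac{\epsilon_k+G_1(\mu;\hat r^{\,k})}{16}+\frac{4dW}{\epsilon_k}
\le\frac12G(\mu)+U,
\]
where $U=(\epsilon_k+Z_k)/16+4dW/\epsilon_k$ and the last step uses \eqref{eq:relative}. Thus $\ip{\hat r^{\,k+1}}\mu\le h_1(r)+U$ for all $\mu\in M_1$, and $\ip{\hat r^{\,k+1}}\mu\ge h_1(r)-U$ if $\mu$ is optimal at $r$. So $|h_1(\hat r^{\,k+1})-h_1(r)|\le U$, and therefore $Z_{k+1}\le2U$. It follows that
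\[
\E[Z_{k+1}]\le\frac{44\epsilon_k}8+\frac{16d^2}{m_k\epsilon_k}=21.5\,\epsilon_k=43\epsilon_{k+1}.
\]

Put $\epsilon=B/T$. By the choice of $J$ we have $\frac43d^24^J>T/2$, so $\epsilon_J\le2d/\sqrt T\le\epsilon$. If $J\ge1$ we also have $d^24^{J-1}\le T/2$, so $\sum_{k<J}m_k\epsilon_k\le d^22^J\le d\sqrt{2T}\le B$. By \eqref{eq:cover} and \eqref{eq:relative}, $G(\nu^k)\le2\epsilon_k+2Z_k$, which has mean at most $88\epsilon_k$. Likewise the final design $\nu=\nu(\hat r^{\,J},\epsilon)$ has $\E[G(\nu)]\le88\epsilon$. Hence $\E[\CR]\le176B$.

Finally, apply \eqref{eq:cover} at $\hat r^{\,J}$ and then \eqref{eq:relative} to the point attaining $q_c(r,\epsilon)$. This gives $q_c(r,\epsilon)\le d\nu_c(5/2+Z_J/\epsilon)$. The final phase has at least $T/2$ steps, so \eqref{eq:mse} yields $\E[N_c(\hat r_c-r_c)^2]\le4d(5/2+43)=182d$.
\end{proof}

\subsection{Upper bound: task two}

\begin{lem}\label{lem:offline}
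Let $B>\Gamma(T,T')$ and $B\ge\sqrt{T'}$. Let $r,\hat r\in[0,1]^d$, and put $\xi=\hat r-r$ and $N_c=Tq_c(r,B/T)$. If $\hat\mu\in M_2$ is optimal at $\hat r$, then
\[
T'\,G_2(\hat\mu;r)\le B\Big(4d+1+32d\sum_cN_c\xi_c^2\Big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: reduction to one cell.} Fix $\mu^*\in M_2$ optimal at $r$, and define the convex function $F(v)=h_2(r+v)-\ip{r+v}{\mu^*}$. Then
\[
F(2\xi)\ge\ip{r+2\xi}{\hat\mu-\mu^*}=2\ip{\hat r}{\hat\mu-\mu^*}+\ip r{\mu^*-\hat\mu}\ge G_2(\hat\mu;r).
\]
By convexity, $F(2\xi)\le\frac1d\sum_cF(2d\xi_ce_c)$. Put $\Lambda=4d+1$. It therefore suffices to prove, for each cell $c$ and $0<|u|\le2d$, that
\begin{equation}\label{eq:onecell}
T'F(ue_c)\le B(\Lambda+8N_cu^2).
\end{equation}
Write $N=N_c$. If $\mu$ attains $\phi^{(2)}_c(r+ue_c)$, then $F(ue_c)=\ip{r+ue_c}{\mu-\mu^*}\le u(\mu_c-\mu^*_c)$. By \eqref{eq:mono},
\begin{equation}\label{eq:increment}
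F(ue_c)\le|u|\big(\phi^{(2)}_c(r+|u|e_c)-\phi^{(2)}_c(r-|u|e_c)\big)\le|u| .
\end{equation}
If $N|u|\ge B/3$, this gives $T'F(ue_c)\le B^2|u|\le3BNu^2$, and \eqref{eq:onecell} holds. From now on assume $N|u|<B/3$.

\emph{Step 2: task one rarely uses $c$ at nearby rewards.} We claim that
\begin{equation}\label{eq:nearby}
\phi^{(1)}_c(r+\tau e_c)\le N/T\qquad\text{whenever }\tau N<B .
\end{equation}
For $\tau\le0$ this follows from monotonicity and $\phi_c^{(1)}(r)\le q_c(r,B/T)$. For $\tau>0$, let $\mu\in M_1$ be optimal at $r+\tau e_c$. By \eqref{eq:mono}, $G_1(\mu;r)\le\tau\mu_c$. Then \eqref{eq:concave} gives $\mu_c\le\max\{N/T,\ (\tau N/B)\mu_c\}$, which forces $\mu_c\le N/T$.

\emph{Step 3: cutting the increment into admissible pieces.} Divide $[-|u|,|u|]$ into $k=\max\{1,\lceil|u|\sqrt{8N/\Lambda}\,\rceil\}$ intervals of length $s=2|u|/k$, and put $b=Bs^2/\Lambda$. Then $Ns^2\le\Lambda/2$ and $bN\le B/2$. Each left endpoint $\tau$ thus has $(\tau+b)N<B$. Consider the rescaled tuple
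\[
\Big(\frac{r+\tau e_c+2d\,\one}\Lambda,\ c,\ \frac s\Lambda,\ \frac b\Lambda\Big).
\]
Its first entry lies in $[0,1]^d$, and $s/\Lambda\le1$. It is admissible, because by \eqref{eq:nearby}
\[
T(s/\Lambda)^2\,\phi^{(1)}_c\big(r+(\tau+b)e_c\big)\le Ns^2/\Lambda^2\le1 .
\]
For this tuple the first term in the minimum defining $\Gamma$ equals $\Lambda b/s^2=B>\Gamma$. So the second term is at most $\Gamma$, and $T'\delta_c(r+\tau e_c,s)\le\Lambda B/s$. Summing over the $k$ intervals in \eqref{eq:increment},
\[
T'F(ue_c)\le|u|\,k\Lambda B/s=k^2\Lambda B/2 .
\]
Since $k^2\le2+16Nu^2/\Lambda$, this proves \eqref{eq:onecell}.
\end{proof}

To finish the proof of Theorem~\ref{thm:rate}, take $B=\Gamma(T,T')+2d\sqrt T+\sqrt{T'}$. Lemmas~\ref{lem:online} and~\ref{lem:offline} give $\E[\CR+T'\cdot\SR]\le(177+4d+5824d^3)B$ for every instance. \qed

\section{Proofs of Corollary~\ref{cor:range} and Theorem~\ref{thm:criterion}}

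From here on, $\Gamma=\Gamma(T,T)$.

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Since $|\Pb|\ge2$, some cell $c$ is undecided. Let $w=\max_{M_2}\mu_c-\min_{M_2}\mu_c>0$. At $r=\frac12\one-\frac s2e_c$ we have $\delta_c(r,s)=w$. Taking $s=T^{-1/2}$ and $b=1$ gives $\Gamma\ge w\sqrt T$, and the first two claims follow from Theorem~\ref{thm:rate}. If an undecided cell is unreachable, taking $s=1$ and $b=T$ for that cell gives $\Gamma=\Omega(T)$, while $V(T)\le2T$ always.

Now let every undecided cell be reachable, and consider an admissible tuple. If $c$ is not undecided, then $\delta_c=0$. Otherwise $\bar\mu=\max_{M_1}\mu_c$ is positive. As $r\in[0,1]^d$, we have $\phi^{(1)}_c(r+be_c)\ge\bar\mu-1/b$. If $b>2/\bar\mu$, admissibility gives $Ts\le\sqrt{2T/\bar\mu}$. If $b\le2/\bar\mu$, then $\min\{b/s^2,Ts\}\le b^{1/3}T^{2/3}=O(T^{2/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
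Assume \eqref{eq:criterion}. Every admissible tuple has $Ts\,\delta_c(r,s)\le\kappa(Ts^2/b+\sqrt T)$. So either $b/s^2\le\sqrt T$ or $Ts\,\delta_c(r,s)\le2\kappa\sqrt T$. Hence $\Gamma=O(\sqrt T)$, and the change is harmless.

Conversely, let the change be harmless, so that $\Gamma\le\kappa_0\sqrt T$ for some $\kappa_0\ge1$ and all $T$. Fix $r\in\sR^d$, a cell $c$ and $s,b>0$. Put
\[
z=\frac sb+\sqrt{\phi^{(1)}_c(r+be_c)},\qquad\lambda=\frac1{2\kappa_0zs\sqrt T}.
\]
For large $T$ the tuple $(\lambda r+\frac12\one,c,\lambda s,\lambda b)$ is admissible, since $\lambda\to0$ and $T(\lambda s)^2z^2\le1$. Moreover $\lambda b/(\lambda s)^2=2\kappa_0\sqrt T\,zb/s\ge2\kappa_0\sqrt T>\Gamma$. Therefore $T\lambda s\,\delta_c(r,s)\le\kappa_0\sqrt T$, which says that $\delta_c(r,s)\le2\kappa_0^2z$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rigid} and Proposition~\ref{prop:polytope}}

\begin{lem}\label{lem:tie}
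Let $r\in[1/2,1]^d$. Suppose two points of $M_2$ that are optimal at $r$ differ by $w>0$ in cell $c$, and that $\phi^{(1)}_c(r+be_c)=0$ for some $b>0$. Then $\Gamma\ge b^{1/3}(wT)^{2/3}$ for all $T\ge b/w$.
\end{lem}

\begin{proof}
Let $s=(b/(wT))^{1/3}\le1$ and $\tilde r=r-\frac s2e_c\in[0,1]^d$. By \eqref{eq:mono}, $\delta_c(\tilde r,s)\ge w$ and $\phi^{(1)}_c(\tilde r+be_c)=0$. So $(\tilde r,c,s,b)$ is admissible, and $b/s^2=Tsw=b^{1/3}(wT)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $\Pb$ be a freezing of $\Pa$. We check \eqref{eq:criterion} with $\kappa=1$. It is trivial if $b<s$. It is also trivial if the context of $c$ lies outside $D$, since then $\delta_c=0$. If the context lies in $D$, the product structure gives $\phi^{(1)}_c=\phi^{(2)}_c$. For $b\ge s$ we then have $\delta_c(r,s)\le\phi^{(1)}_c(r+be_c)\le\phi^{(1)}_c(r+be_c)^{1/2}$.

Now suppose $\Pb$ is not a freezing. For $v\in\sR^d$, call $v(\pi)=\sum_xv_{(x,\pi(x))}$ the score of $\pi$.

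\emph{Step 1.} We find $v\in\{0,1,2\}^d$, a score maximizer $\pi$ in $\Pb$ and a context $x_0\in D$, such that no score maximizer in $\Pa$ uses the cell $c=(x_0,\pi(x_0))$.

Suppose first that some $\sigma\in\Pa$ has $\sigma|_D\notin\Pb|_D$. Let $v$ be the indicator of the cells used by $\sigma$. Then $\sigma$ is the only maximizer in $\Pa$, and any maximizer $\pi$ in $\Pb$ differs from it at some $x_0\in D$.

Otherwise $\Pa$ is a proper subset of $\Pb|_D\times\Pa|_{\gX\setminus D}$. So there are $\pi\in\Pb$ and $\sigma\in\Pa$ such that the policy $\pi^\circ$, equal to $\pi$ on $D$ and to $\sigma$ elsewhere, is not in $\Pa$. Let $Q\subseteq\gX$ be minimal under inclusion subject to $\pi^\circ|_Q\notin\Pa|_Q$. Since $\sigma$ agrees with $\pi^\circ$ outside $D$, the set $Q$ contains some $x_0\in D$. Give weight $1$ to $c=(x_0,\pi(x_0))$, weight $2$ to $(x,\pi^\circ(x))$ for each $x\in Q\setminus\{x_0\}$, and weight $0$ to all other cells.

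The policy $\pi$ collects all the weight on $D$, and all policies of $\Pb$ agree outside $D$. Hence $\pi$ is a maximizer in $\Pb$. By minimality of $Q$, some policy of $\Pa$ scores $2(|Q|-1)$. A policy of $\Pa$ that uses $c$ must miss a cell of weight $2$, so it scores at most $2(|Q|-1)-1$. This completes Step~1.

\emph{Step 2.} We move $v$ until task two is tied. Let $v_\lambda=\lambda v-(1-\lambda)e_c\in[-1,2]^d$ for $\lambda\in[0,1]$, and let $\sigma^*$ maximize $v$ in $\Pa$. Scores under $v$ are integers and $\sigma^*$ does not use $c$. So every $\sigma\in\Pa$ that uses $c$ satisfies
\begin{equation}\label{eq:margin}
v_\lambda(\sigma^*)-v_\lambda(\sigma)\ge\lambda+(1-\lambda)=1 .
\end{equation}
Since $x_0\in D$, the class $\Pb$ contains policies that use $c$ and policies that do not. The best $v_\lambda$-score of the first group minus that of the second is continuous in $\lambda$. It equals $-1$ at $\lambda=0$ and is nonnegative at $\lambda=1$. Fix a $\lambda$ at which it vanishes.

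\emph{Step 3.} Define
\[
r_{(x,a)}=\frac23+\frac{p_{\min}}{6P_X(x)}\,(v_\lambda)_{(x,a)}\in[1/2,1].
\]
Every deterministic policy $\sigma$ has value $\frac23+\frac{p_{\min}}6v_\lambda(\sigma)$ under $r$. So two policies that are optimal for task two differ in cell $c$ by $w=P_X(x_0)$. Let $b=p_{\min}/(8w)$. Raising $r_c$ by $b$ adds $p_{\min}/8$ to the value of the policies that use $c$, so $\phi^{(1)}_c(r+be_c)=0$ by \eqref{eq:margin}. As $bw^2\ge p_{\min}^2/8$ and $b/w\le1/p_{\min}$, Lemma~\ref{lem:tie} gives $\Gamma\ge\frac12(p_{\min}T)^{2/3}$ for $T\ge1/p_{\min}$. Theorem~\ref{thm:rate} and Corollary~\ref{cor:range} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polytope}]
Assume the stated condition, and let $\gamma\le1$ be the smallest positive coordinate of any vertex of $M_1$. The function $\tau\mapsto h_2(r+\tau e_c)$ is piecewise linear with right slope $\phi^{(2)}_c(r+\tau e_c)$. If $\delta_c(r,s)>0$, it has a kink at some $\tau\in(0,s]$, where two optimal vertices differ in cell $c$. Then $\phi^{(1)}_c(r+\tau e_c)$ is positive, and hence at least $\gamma$. By monotonicity, \eqref{eq:criterion} holds for $b\ge s$ with $\kappa=\gamma^{-1/2}$. For $b<s$ it is trivial.

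If the condition fails at $(r,c)$, rescale and shift $r$ into $[1/2,1]^d$. Each of the finitely many vertices of $M_1$ with $\mu_c>0$ is strictly suboptimal at $r$, so $\phi^{(1)}_c(r+be_c)=0$ for some $b>0$. Now apply Lemma~\ref{lem:tie} and Corollary~\ref{cor:range}.
\end{proof}

\section{Proofs of Proposition~\ref{prop:lp} and Remark~\ref{rmk:ucb}}

Since $\rho\le1/K$, the policies of $\Pb$ are exactly the vectors $\one/K+\rho v$ with $\sum_av_a=0$ and $\|v\|_p\le1$.

\paragraph{Case $p\in\{1,\infty\}$.} Here $M_2$ is a polytope. At $r=e_1$, the unit vectors in the directions $e_1-e_2$ and $e_1-e_3$ are both optimal choices of $v$. They differ at action $2$, and $\phi^{(1)}_2(e_1)=0$. Proposition~\ref{prop:polytope} gives $\theta=2/3$.

\paragraph{Upper bound for $1<p<\infty$.} Put $\bar p=\max\{p,2\}$ and $\alpha=1/(\bar p-1)\le1$, so that the claimed exponent is $2/(3+\alpha)$. By the uniform convexity of $\ell_p$ \citep{clarkson1936,hanner1956}, there is a $k_p>0$ such that
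\[
\|(v+v')/2\|_p\le1-k_p\|v-v'\|_p^{\bar p}\qquad\text{whenever }\|v\|_p,\|v'\|_p\le1 .
\]
Let $(r,c,s,b)$ be admissible. If $b\ge\Delta_c(r)$, then $s\le T^{-1/2}$, and the tuple contributes at most $\sqrt T$ to $\Gamma$. So assume $b<\Delta_c(r)\le1$.

Let $v$ and $v'$ attain the responses at $r$ and $r+se_c$, so that $\delta=\delta_c(r,s)=\rho(v'_c-v_c)$. Put $H=\ip rv$. By optimality, $\ip ry\le H\|y\|_p$ for every zero-sum $y$. Taking $y=e_{a^*}-e_c$ for a best action $a^*$ gives $2H\ge\Delta_c(r)>b$. With \eqref{eq:mono},
\[
s\delta/\rho\ge\ip r{v-v'}=2H-2\ip r{(v+v')/2}\ge b\,k_p(\delta/\rho)^{\bar p}.
\]
Hence $\delta\le C_1(s/b)^\alpha$, where $C_1=\rho k_p^{-\alpha}$. We bound the minimum by the geometric mean with weights $\frac{1+\alpha}{3+\alpha}$ and $\frac2{3+\alpha}$:
\[
\min\{b/s^2,\ C_1Ts^{1+\alpha}b^{-\alpha}\}\le b^{\frac{1-\alpha}{3+\alpha}}(C_1T)^{\frac2{3+\alpha}}\le(C_1T)^{\frac2{3+\alpha}} .
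\]
Thus $\Gamma=O(T^{2/(3+\alpha)})$. By Corollary~\ref{cor:range}, this settles the case $p\le2$.

\paragraph{Lower bound for $2\le p<\infty$.} Let $r=(1,0,\frac12,\dots,\frac12)$ and $r^s=r+se_3$ for $0\le s\le\frac12$. Put $\psi(y)=\operatorname{sgn}(y)|y|^\alpha$, and let $\lambda\in[0,1]$ be the unique solution of $\sum_a\psi(r^s_a-\lambda)=0$. For zero-sum $v$ we have $\ip{r^s}v=\ip{r^s-\lambda\one}v$. By the equality case of H\"older's inequality, the unique optimum is $v_a=\psi(r^s_a-\lambda)/Z$, where $Z\le K$ normalizes $\|v\|_p$ to one.

For $s=0$ we get $\lambda=1/2$ and $v_3=0$. For $s>0$, evaluate the sum defining $\lambda$ at $\frac12+\frac s2$. The terms of actions $3$ and $4$ cancel, those of actions $1$ and $2$ have a negative sum, and any others are negative. Therefore $\lambda<\frac12+\frac s2$, and
\begin{equation}\label{eq:lpresponse}
\delta_3(r,s)\ge\rho(s/2)^\alpha/K .
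\end{equation}
Since $\Delta_3(r)=1/2$, the tuple $(r,3,s,1/4)$ is admissible for all $0<s\le1/2$. Taking $s=\frac12T^{-1/(3+\alpha)}$ gives $\Gamma=\Omega(T^{2/(3+\alpha)})$. \qed

\paragraph{Remark~\ref{rmk:ucb}.} Apply Lemma~\ref{lem:lower} to the same tuple with $p=2$. All positive gaps of $r^-$ are at least $1/8$, so the hypothesis of the lemma holds when $s$ is a small enough multiple of $(\log T)^{-1/2}$. By \eqref{eq:lpresponse}, the worst-case simple regret is then $\Omega(s^2)=\Omega(1/\log T)$. \qed

\section{Proof of Theorem~\ref{thm:kl}}

We may assume $T\ge d$, since otherwise $\eta>1$. Put $\iota=4\log(2dT)$, so that $\eta\beta=\iota$, and write $\Delta_c=\Delta_c(r)$. Call a context \emph{frequent} if $TP_X(x)\ge12K\iota$. Consider the event that
\begin{enumerate}
\item for every cell and every $n\le T$, the mean of its first $n$ rewards is within $\sqrt{\iota/n}$ of $r_c$, and
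\item every frequent context occurs at least $TP_X(x)/2$ times.
\end{enumerate}
By the Gaussian tail bound and the Chernoff bound, this event fails with probability at most $2dTe^{-\iota/2}+Se^{-3K\iota/2}\le1/T$. We work on this event. Since $\sqrt{\iota/n}\le\beta/(2n)+\eta/2$, the index of a cell with count $n\ge1$ satisfies
\begin{equation}\label{eq:index}
r_c+\frac\beta{2n}-\frac\eta2\ \le\ \bar r_c+\frac\beta n\ \le\ r_c+\frac{3\beta}{2n}+\frac\eta2 .
\end{equation}
Below, $n_c$ denotes the final count.

\paragraph{Cumulative regret.} If $n_c\ge2$, compare $c$ with a best action of its context at the last play of $c$. By \eqref{eq:index}, $\Delta_c\le\eta+3\beta/(2(n_c-1))$. So $\Delta_cn_c\le1+\frac32\beta+\eta n_c$ for every cell. Adding the contribution of the failure event,
\[
\E[\CR]=\E\sum_c\Delta_cn_c\le d+\tfrac52\eta T+1\le5\eta T .
\]

\paragraph{Estimation error.} Let $\xi=\hat r-r$ and $\gamma_x=\eta+6\eta/(SP_X(x))$, so that $\sum_xP_X(x)\gamma_x=7\eta$. We claim that every cell $c=(x,a)$ satisfies
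\begin{equation}\label{eq:gaperror}
\xi_c^2\le2\eta(\Delta_c+\gamma_x).
\end{equation}
If $x$ is not frequent, then $2\eta\gamma_x\ge12K\iota/(TP_X(x))>1\ge\xi_c^2$. If $x$ is frequent, its most played cell $c'$ has $n_{c'}\ge TP_X(x)/(2K)\ge2$, so $n_{c'}-1\ge TP_X(x)/(4K)$. At the last play of $c'$, its index was at least that of $c$, whose count was then between $1$ and $n_c$. By \eqref{eq:index},
\[
\frac\beta{2n_c}\le\Delta_c+\eta+\frac{6\beta K}{TP_X(x)}=\Delta_c+\gamma_x .
\]
Since $\xi_c^2\le\eta\beta/n_c$, this proves \eqref{eq:gaperror}.

\paragraph{Simple regret.} The rest of the argument is deterministic, so it holds for all classes at once. Let $\pi^*,\hat\pi\in\Pb$ be optimal at $r$ and $\hat r$, with occupancy measures $\mu^*$ and $\hat\mu$. Then $\SR=\sum_c\Delta_c(\hat\mu_c-\mu^*_c)$.

In each context the numbers $\sqrt{\hat\pi(a\mid x)\pi^*(a\mid x)}$ sum to at most one. Put the missing mass on an action with gap zero. The resulting policy lies in $\Pb$, so the optimality of $\pi^*$ gives $\sum_c\Delta_c\sqrt{\hat\mu_c\mu^*_c}\ge\sum_c\Delta_c\mu^*_c$. With $y_c=\sqrt{\hat\mu_c}-\sqrt{\mu^*_c}$, it follows that
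\[
\sum_c\Delta_cy_c^2=\sum_c\Delta_c\big(\hat\mu_c+\mu^*_c-2\sqrt{\hat\mu_c\mu^*_c}\big)\le\SR .
\]
Also $\sum_{c=(x,a)}\gamma_xy_c^2\le\sum_{c=(x,a)}\gamma_x(\hat\mu_c+\mu^*_c)=14\eta$. The optimality of $\hat\pi$ gives $0\le\SR\le\ip\xi{\hat\mu-\mu^*}$. By the Cauchy--Schwarz inequality and \eqref{eq:gaperror},
\[
\SR^2\le\sum_c\big(\sqrt{\hat\mu_c}+\sqrt{\mu^*_c}\big)^2\cdot\sum_c\xi_c^2y_c^2\le4\cdot2\eta\,(\SR+14\eta).
\]
Hence $\SR\le(4+\sqrt{128})\,\eta<16\eta$. \qed

\section{Proof of Proposition~\ref{prop:reward}}

\paragraph{Upper bounds.} Let $\hat\pi$ be optimal at an estimate of $r'$ with error $\xi$, and let $\mu^*\in M_2$ be optimal at $r'$. Then $\SR\le\ip\xi{\mu_{\hat\pi}-\mu^*}\le\sum_{c\text{ undecided}}|\xi_c|$. By \eqref{eq:mse}, $m$ steps of a design whose undecided coordinates are bounded away from zero give $\E[\SR]=O(m^{-1/2})$.

If $\min_{M_1}\mu_c>0$ for all undecided $c$, every design has this property. Run the algorithm of Section~\ref{sec:algorithm} with $B=2d\sqrt T$ and estimate $r'$ from its final phase. The total regret is $O(\sqrt T)$. In general, first spend $\lceil T^{2/3}\rceil$ steps on a fixed design that reaches every undecided cell, and estimate $r'$ from these steps. Then run the same algorithm on the remaining steps. The total regret is $O(T^{2/3})$.

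\paragraph{Lower bounds.} Let $c$ be undecided, and let $w$ be the length of the range of $\mu_c$ on $M_2$. Consider the two instances with $r=\one-e_c$ and $r'=\frac12\one\pm\frac s2e_c$, where $s\le1$. Apply \eqref{eq:BH} to the event that $\mu_{\hat\pi}(c)$ lies in the upper half of its range. The two expected simple regrets then sum to at least $(sw/8)\exp(-s^2\E_-[n_c]/2)$. Taking $s=T^{-1/2}$ gives $V(T)=\Omega(\sqrt T)$.

If $c$ can be chosen with $\min_{M_1}\mu_c=0$, then $G_1(\mu;r)=\mu_c$, so $\E_-[\CR]=\E_-[n_c]$. Take $s=T^{-1/3}$. Either $\E_-[\CR]\ge T^{2/3}$, or one of the two expected simple regrets is $\Omega(T^{-1/3})$. Hence $V(T)=\Omega(T^{2/3})$. \qed

\end{document}
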